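# Optimal placement of interior pointwise data in the planar Cauchy problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solution of the conductivity equation is to be recovered from Cauchy data of accuracy $\varepsilon$ on part of the boundary, together with its values at $N$ interior points. We assume that the domain is planar, that the domain and the scalar conductivity are smooth, that the accessible part consists of finitely many arcs, and that the boundary trace lies in the unit ball of a Sobolev space of order $s>0$. We show that, as $\varepsilon\to0$, the smallest worst-case $L^2$ error on the boundary is asymptotic to $k^{-s}$, where
$$\int_J\big(k-a(x)\log(1/\varepsilon)\big)_+\,dx=\pi N,$$
provided all measurement errors are $o(k^{-s})$. Here $J$ is the inaccessible part, and $a$ is the normal derivative of the harmonic measure of the accessible part. No $N$ linear measurements do asymptotically better.

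For holomorphic functions in the disk with exact pointwise values we prove more. For every $\varepsilon$ and $N$, the zeros of an explicit eigenfunction are optimal among all linear measurements. When the accessible part consists of finitely many arcs and the noise is small in the same sense, we determine the limit distribution that all asymptotically optimal configurations must have.

**Key-words:** Cauchy problem, Hardy spaces, bounded extremal problems, pointwise interpolation, optimal recovery, harmonic measure.

## 1. Introduction

In corrosion detection and in plasma boundary identification, a potential is measured on an accessible part $I$ of the boundary of a planar domain $\Omega$ and is wanted on the remaining part $J$. The model is
$$\nabla\cdot(\sigma\nabla u)=0\quad\text{in }\Omega,\qquad u=u_0,\quad\sigma\partial_nu=w_0\quad\text{on }I.\tag{1.1}$$
This problem is severely ill-posed. Even for smooth solutions, data of accuracy $\varepsilon$ determine $u$ on $J$ only up to a negative power of
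$$L:=\log(1/\varepsilon).$$
Better measurements on $I$ therefore help very slowly, and it is natural to add sensors inside the domain.

Baratchart, Leblond and Ponomarev [5] incorporated such sensors into the bounded extremal problems of [3, 4]. They solved the resulting problem in the Hardy space of the disk for prescribed points. In their conclusion they asked how much is gained by increasing the number of points. They also asked whether a given number should be put near the boundary, spread evenly, clustered, or arranged along a curve.

We answer these questions for the worst-case $L^2$ error on the boundary. Under the $L^2(J)$ constraint of [5] alone, this error does not tend to zero. We therefore use the customary a priori bound in a Sobolev norm of order $s>0$.

Let $a$ be the inner normal derivative, on $J$, of the harmonic measure of $I$. Near $x\in J$, the Cauchy data determine the tangential frequencies $|\xi|<La(x)$ of $u$. To resolve all frequencies below a level $k$, the sensors must supply the band $La(x)<|\xi|<k$. We show that this can be done with the sensor density $\pi^{-1}(k-La)_+$ along $J$, and that no smaller total number of measurements suffices. Thus $N$ sensors reach the level given by the water-filling rule
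$$\int_J(k-La)_+\,dx=\pi N,\tag{1.2}$$
and the optimal error is $(1+o(1))k^{-s}$ (Theorem 3). This holds for smooth $\Omega$ and $\sigma$, finitely many arcs, and noise $o(k^{-s})$ in all data. The level $k$ does not depend on $\sigma$.

In the holomorphic setting of [5], with exact interior values, the design problem has an exact solution for every measurable $I$ of non-full measure. Optimal points are the zeros of an eigenfunction of a diagonal operator plus a Toeplitz operator (Theorem 1). For finitely many arcs and small noise, we also bound the error of any sequence of configurations from below in terms of its limit distribution. The bound is attained when the points stay in a compact subset of the disk, and it shows that only the water-filling distribution can be optimal (Theorem 2).

Without interior data, logarithmic stability has a long history; see [1]. For Hardy–Sobolev spaces, the estimate of Baratchart and Zerner [6] was improved to the sharp order $L^{-s}$, for integer $s$, by Chaabane and Feki [9] and by Feki, Nfata and Wielonsky [12]. Harmonic measure is known to govern stability inside the domain [1, 10]. Without Cauchy data, recovery from point values is studied by Binev et al. [7], who compare sampling numbers with Gelfand widths, and by Bonito, Demlow and Siktar [8]. We know of no earlier result giving the optimal error or the optimal positions when both kinds of data are present.

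The closest precedent for Theorem 1 is due to Fisher and Micchelli [13, 14]. They proved that sampling is optimal for Hardy balls when the error is measured on a compact subset of the disk. Our proof uses the expansivity of the shift, an idea from the weighted Adamjan–Arov–Krein theory of Treil and Volberg [20]; see also [2]. For $s=1/2$ our operator is a Benjamin–Ono Lax operator, whose eigenvalues are known to be simple [15]. The passage from eigenvalues to noisy data follows Melkman and Micchelli [18]. Theorem 3 uses Bers–Vekua theory [22], a dimension count in the spirit of Landau [17], and a version of Kohlenberg's bandpass sampling [16].

Section 2 collects the tools. Sections 3 and 4 treat holomorphic functions, first exactly and then asymptotically. Section 5 deals with (1.1). An example is worked out in Section 6, and Section 7 lists what remains open.

## 2. Background and notation

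Throughout, $s>0$ is fixed, $\Omega\subset\mathbb C$ is a bounded domain with $C^\infty$ boundary, possibly multiply connected, and $\sigma\in C^\infty(\bar\Omega)$ is strictly positive. Except in Section 3, $I$ and $J$ are non-empty open subsets of $\partial\Omega$ with finitely many components, such that $I=\partial\Omega\setminus\bar J$ and $J=\partial\Omega\setminus\bar I$. A component may be a whole boundary curve.

Near $\partial\Omega$ we use coordinates $(x,y)$. Here $x$ is arclength, oriented so that $\Omega$ lies on the left, and $y\in[0,y_0]$ is the distance to the boundary. Functions of $D=-i\partial_x$ are defined by Fourier series on each boundary curve. We write
$$\|f\|=\|f\|_{L^2(\partial\Omega)},\qquad\|f\|_I=\|f\|_{L^2(I)},\qquad\|f\|_m=\|(1+|D|)^mf\|.$$
For a small parameter $h>0$ and $b\ge0$, put $\Pi_b=\mathbf 1_{[-b,b)}(hD)$. In particular $\Pi_0=0$.

### 2.1. The Poisson operator

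Let $u$ solve $\nabla\cdot(\sigma\nabla u)=0$ with trace $f\in L^2(\partial\Omega)$. We use three standard facts [19, Ch. 7]. The first expresses that the Poisson operator has principal symbol $e^{-y|\xi|}$.

**(P1)** The remainder $R(\cdot,y)=u(\cdot,y)-e^{-y|D|}f$ satisfies $\|R(\cdot,y)\|\le Cy\|f\|$ and $\|\nabla R(\cdot,y)\|\le C\|f\|$. In particular, $\|\nabla u(\cdot,y)\|\le C\|f\|/y$.

**(P2)** $\|\sigma\partial_nu\|_{-1}\le C\|f\|$.

**(P3)** If $f=0$ on an open set $U\subset\partial\Omega$, then each derivative of $u$ is $O(\|f\|)$ on compact subsets of $\Omega\cup U$.

If $\chi\in C^\infty(\partial\Omega)$ and $m$ is Lipschitz, expanding $\chi$ in Fourier series shows that the commutator $[\chi,m(hD)]$ has norm $O(h)$. Apply this to $e^{-Y|\xi|}$ and $\xi e^{-Y|\xi|}$, with $Y>0$ fixed. Together with (P1), it gives
$$\chi u(\cdot,Yh)=e^{-Y|hD|}(\chi f)+r,\qquad\|r\|+\|hDr\|=O(h)\|f\|.\tag{2.1}$$

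### 2.2. Harmonic measure and the water level

Let $\omega$ be the harmonic measure of $I$ for the Laplacian. Put $a=\partial_y\omega$ on $J$ and $a=+\infty$ on $\bar I$. The normal derivative $\mathcal P(x,x')$ of the Poisson kernel is smooth off the diagonal and comparable to $\operatorname{dist}(x,x')^{-2}$, and
$$a(x)=\int_I\mathcal P(x,x')\,dx'.$$
So $a:\partial\Omega\to(0,\infty]$ is continuous. We denote its minimum by $a_{\min}$.

**Lemma 1.** *There are harmonic functions $\varphi\in C^\infty(\bar\Omega)$, $0\le\varphi\le1$, of each of the following two kinds.*

*(i) Given $K\Subset J$ and $\eta>0$: $\varphi=1$ on $I$, while $\varphi=0$ and $0\le\partial_y\varphi\le a+\eta$ on $K$.*

*(ii) Given a compact set $K\subset\partial\Omega$ and $0<c<\min_Ka$: the trace of $\varphi$ has compact support in $I$, and $\varphi(x,y)\ge cy$ for $x\in K$ and $0\le y\le y_1$, with some $y_1>0$.*

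*Proof.* For (i), smooth $\mathbf 1_I$ within a small neighbourhood in $J$ of the endpoints.

For (ii), take $\varphi_j$ with traces in $C_c^\infty(I)$ increasing to $\mathbf 1_I$. If $x\in I$, then $\varphi_j(x,0)>0$ for large $j$. If $x\in K\cap\bar J$, then $\partial_y\varphi_j(x,0)\uparrow a(x)>c$. In either case some $\varphi_j$ satisfies the required inequality near $(x,0)$. Compactness and monotonicity give a single $j$ for all of $K$. ∎

For $L>0$ and $S\ge0$, let $k(L,S)$ be the unique $k\ge La_{\min}$ such that
$$\int_J(k-La)_+\,dx=S.\tag{2.2}$$
This function is increasing in both variables and homogeneous of degree one.

### 2.3. Wave packets

Both of our asymptotic lower bounds rest on the next construction.

**Lemma 2.** *Let $O\subset\partial\Omega$ be open, let $p\ge0$ be continuous on $O$, and let $0\le S<\int_O(1-p)_+dx$. There are $\eta>0$, a finite union of open arcs $K\Subset O$, and complex spaces $X_h\subset C_c^\infty(K)$ with*
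$$\lim_{h\to0}2\pi h\dim X_h>S,$$
*having the following property. Suppose that $\Phi_h=q_he^{i\vartheta_h/h}$ on $K$, where $\vartheta_h$ is real, $q_h$ and $\vartheta_h'$ are bounded in $C^\infty(K)$, and $0\le\vartheta_h'\le p+\eta$. Then for every $m\ge0$, uniformly in $g\in X_h$,*
$$\big\|\Phi_hg-\mathbf 1_{[\eta,1-\eta]}(hD)(\Phi_hg)\big\|_m=O(h^m)\|g\|.\tag{2.3}$$

*Proof.* Lower Riemann sums provide $\eta>0$, finitely many disjoint open arcs $K_i\Subset O$, and numbers $b_i>2\eta$ and $0<d_i<|K_i|$, such that
$$b_i+\sup_{K_i}p\le1-3\eta,\qquad\sum_i(b_i-2\eta)d_i>S.$$
Put $K=\bigcup K_i$. Identify $K_i$ with a real interval and choose a real $\chi_i\in C_c^\infty(K_i)$ with $\sum_{n\in\mathbb Z}\chi_i(x+nd_i)^2=1/d_i$. The functions
$$\chi_i(x)e^{i\xi x/h},\qquad\xi\in(2\pi h/d_i)\mathbb Z\cap[2\eta,b_i],\tag{2.4}$$
are orthonormal. Their span $X_h$ has the required dimension.

We have $\xi+\vartheta_h'\in[2\eta,1-2\eta]$ on $K_i$. Let $\xi'\notin[\eta,1-\eta]$. Integration by parts shows that the Fourier coefficient of $\Phi_h\chi_ie^{i\xi x/h}$ at the frequency $\xi'/h$ is $O(h^n(1+|\xi'|)^{-n})$ for every $n$. Summing over $\xi'$ and over the $O(1/h)$ basis functions gives (2.3). ∎

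## 3. A design problem in the disk and its solution

In this section $\Omega=\mathbb D$, the set $I\subset\mathbb T$ is merely measurable, and $J=\mathbb T\setminus I$ has positive measure. Let $P_+$ be the orthogonal projection onto the Hardy space $H^2$, and let $\mathcal H^s=\{f\in H^2:\|f\|_s<\infty\}$.

For a list $\Lambda$ of $N$ continuous linear functionals on $\mathcal H^s$, define
$$E(\varepsilon,\Lambda)=\sup\{\|f\|:\ f\in\mathcal H^s,\ \|f\|_s\le1,\ \|f\|_I\le\varepsilon,\ \Lambda f=0\}.\tag{3.1}$$
Suppose that a function in the unit ball of $\mathcal H^s$ is to be recovered from $\Lambda f$ and an $\varepsilon$-approximation of $f|_I$. No method has worst-case error below (3.1), because both $f$ and $-f$ in (3.1) are compatible with zero data. We write $E(\varepsilon,Z)$ when $\Lambda$ is evaluation on a list $Z$ of $N$ points of $\mathbb D$. As usual, a repeated point stands for successive derivatives.

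For $\mu\ge0$ consider the self-adjoint operator
$$A_\mu f=(1+D)^{2s}f+\mu P_+(\mathbf 1_If)$$
on $H^2$. Its quadratic form is $\|f\|_s^2+\mu\|f\|_I^2$, and its resolvent is compact. Let $\lambda_0(\mu)\le\lambda_1(\mu)\le\dots$ be its eigenvalues.

**Theorem 1.** *Let $N\ge0$.*

*(a) For every $\mu\ge0$, the eigenvalue $\lambda_N(\mu)$ is simple. Its eigenfunction is continuous on $\bar{\mathbb D}$, has no zero on $\mathbb T$, and has exactly $N$ zeros in $\mathbb D$, counted with multiplicity. Denote their list by $Z_N(\mu)$.*

*(b) If $f\in\mathcal H^s$ vanishes on $Z_N(\mu)$, then $\lambda_N(\mu)\|f\|^2\le\|f\|_s^2+\mu\|f\|_I^2$.*

*(c) For every $\varepsilon>0$,*
$$\min_\Lambda E(\varepsilon,\Lambda)^2=\min_ZE(\varepsilon,Z)^2=\min_{\mu\ge0}\frac{1+\mu\varepsilon^2}{\lambda_N(\mu)}.\tag{3.2}$$
*If $\mu_*$ attains the last minimum, then $Z_N(\mu_*)$ attains the other two.*

To prove this, let $e$ be any eigenfunction of $A_\mu$, with eigenvalue $\lambda$. On $\mathcal H^s$ consider the Hermitian form
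$$Q(f)=\|f\|_s^2+\mu\|f\|_I^2-\lambda\|f\|^2.$$
Then $Q(f+ce)=Q(f)$ for every constant $c$. Moreover, for $f=\sum f_nz^n\ne0$,
$$d(f):=Q(zf)-Q(f)=2\pi\sum_{n\ge0}\big((n+2)^{2s}-(n+1)^{2s}\big)|f_n|^2>0.\tag{3.3}$$

### 3.1. Absence of boundary zeros

We have $(1+D)^{2s}e=\lambda e-\mu P_+(\mathbf 1_Ie)$. If $e\in L^p$ with $2\le p<\infty$, then the right side is in $L^p$, so $e$ has $2s$ derivatives in $L^p$. Repeated use of the Sobolev embedding gives this for every finite $p$. Hence $e\in C^\gamma(\mathbb T)$ for some non-integer $\gamma\in(s,2s)$. In particular, $e$ is Hölder continuous on $\bar{\mathbb D}$ with some exponent $\gamma_0\in(0,1/2)$ [11, Ch. 5].

Suppose that $e(\zeta)=0$ with $|\zeta|=1$. For $\alpha=r\zeta$, $r<1$, put
$$g=\frac{e-e(\alpha)}{z-\alpha}\in\mathcal H^s.$$
Since $|g(z)|\le C|z-\alpha|^{\gamma_0-1}$, we have $\|g\|_{L^1}=O(1)$ and $(1-r^2)\|g\|^2\to0$ as $r\to1$.

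The identity $zg=\alpha g+e-e(\alpha)$ gives $Q(zg)=Q(\alpha g-e(\alpha))$. Also $|Q(g,1)|\le C\|g\|_{L^1}$. Therefore
$$d(g)=-(1-r^2)Q(g)+O(|e(\alpha)|)\le\lambda(1-r^2)\|g\|^2+O(|e(\alpha)|)\longrightarrow0.$$
By (3.3), every Taylor coefficient of $g$ tends to zero. But $g\to e/(z-\zeta)\not\equiv0$ locally uniformly in $\mathbb D$, a contradiction.

### 3.2. Counting the interior zeros

We may now write $e=pv$, where $p$ is a monic polynomial of some degree $m$ with all zeros in $\mathbb D$, and $v$ has no zero in $\bar{\mathbb D}$. Both $v$ and $1/v$ are holomorphic with traces in $C^\gamma(\mathbb T)$. Since $\gamma>s$, they are multipliers of $\mathcal H^s$ [21, §2.8]. Thus $e\mathcal H^s=p\mathcal H^s$ is the subspace of functions vanishing at the zeros of $e$. It has codimension $m$.

For $F=F(0)+zF_1\in\mathcal H^s$,
$$Q(Fe)=Q(zF_1e)=Q(F_1e)+d(F_1e).\tag{3.4}$$
Induction on the degree gives $Q(Fe)\ge0$ for polynomials $F$. By density,
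$$Q\ge0\quad\text{on }e\mathcal H^s.\tag{3.5}$$
By (3.4) and (3.5), $Q$ is strictly positive on $ze\mathcal H^s\setminus\{0\}$. This subspace has codimension $m+1$, so $\lambda_{m+1}>\lambda$.

Now let $m\ge1$. On polynomials of degree less than $m$, let $M$ be multiplication by $z$ modulo $p$. Its eigenvalues are the zeros of $p$, so $M^n\to0$. Since $zqv-(Mq)v$ is a constant multiple of $e$, we have $Q((Mq)v)=Q(qv)+d(qv)$. Iterating,
$$Q(qv)=-\sum_{n\ge0}d\big((M^nq)v\big)<0\qquad(q\ne0).$$
So $Q$ is negative definite on a space of dimension $m$, and $\lambda_{m-1}<\lambda$.

It follows that $\lambda=\lambda_m$ and that this eigenvalue is simple. This proves (a), and (3.5) is (b).

### 3.3. Optimality among all linear measurements

The function $\lambda_N(\mu)$ is continuous, and it is $o(\mu)$ as $\mu\to\infty$. To see the latter, approximate an $(N+1)$-dimensional subspace of $L^2(J)$ by trigonometric polynomials and multiply by a high power of $z$. This gives an $(N+1)$-dimensional space of polynomials on which $\|f\|_I/\|f\|$ is as small as we wish. Hence the last minimum in (3.2) is attained at some $\mu_*$.

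By (b),
$$E(\varepsilon,Z_N(\mu_*))^2\le\frac{1+\mu_*\varepsilon^2}{\lambda_N(\mu_*)}.$$
Conversely, for any $\Lambda$, the duality formula proved in the Appendix states that
$$E(\varepsilon,\Lambda)^2=\inf_{\mu\ge0}\frac{1+\mu\varepsilon^2}{\lambda(\mu,\Lambda)},\qquad\lambda(\mu,\Lambda):=\inf_{\Lambda f=0,\ f\neq0}\frac{\|f\|_s^2+\mu\|f\|_I^2}{\|f\|^2}.\tag{3.6}$$
The min-max principle gives $\lambda(\mu,\Lambda)\le\lambda_N(\mu)$. This proves (c). ∎

**Remark 1.** The error (3.2) is achieved by a linear method. Given data $f^\varepsilon$ with $\|f-f^\varepsilon\|_I\le\varepsilon$, minimize
$$\|g\|_s^2+\mu_*\|g-f^\varepsilon\|_I^2$$
among the $g$ that interpolate $f$ on $Z_N(\mu_*)$. This is the Lagrangian form of the problem of [5] with a Sobolev constraint. The true $f$ is a competitor, so Pythagoras' theorem gives $\|f-g\|_s^2+\mu_*\|f-g\|_I^2\le1+\mu_*\varepsilon^2$ for the minimizer $g$. Now apply (b).

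## 4. Choice of interpolation points and asymptotic error

We stay in the disk, with $I$ and $J$ again as in Section 2. Consider a sequence $\varepsilon\to0$ and lists $Z=Z(\varepsilon)$ of $N=N(\varepsilon)$ points. A complex value counts as two real ones, and the relevant level is $k=k(L,2\pi N)$. After extraction of a subsequence,
$$\frac Lk\to\ell,\qquad\frac{2\pi}k\sum_{z\in Z}\delta_z\to\nu\quad\text{weakly on }\bar{\mathbb D}.\tag{4.1}$$
By (2.2),
$$\ell a_{\min}\le1,\qquad\nu(\bar{\mathbb D})=\int_J(1-\ell a)_+\,dx.\tag{4.2}$$
Put
$$P(z,\zeta)=\frac{1-|z|^2}{2\pi|\zeta-z|^2},\qquad P^*\nu=\int_{\mathbb D}P(z,\cdot)\,d\nu(z).$$
The balayage of $\nu$ onto $\mathbb T$ is $\hat\nu=\nu|_{\mathbb T}+P^*\nu\,dx$. It has the same mass as $\nu$. Let $\rho$ be the density of its absolutely continuous part, and set
$$\kappa=\operatorname*{ess\,inf}_J\,(\ell a+\rho).$$

**Theorem 2.** *Assume (4.1) and $\varepsilon k^s\to0$.*

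*(a) We have $\liminf k^sE(\varepsilon,Z)\ge\kappa^{-s}$.*

*(b) If the points stay in a fixed compact subset of $\mathbb D$, then $k^sE(\varepsilon,Z)\to\kappa^{-s}$.*

*(c) The minimum of $E(\varepsilon,\cdot)$ over all lists of $N$ points is asymptotic to $k^{-s}$. If $E(\varepsilon,Z)\sim k^{-s}$, then*
$$\nu=(1-\ell a)_+\mathbf 1_J\,dx.\tag{4.3}$$
*In particular, (4.3) is the limit distribution of the optimal zeros of Theorem 1.*

### 4.1. Lower bound for an arbitrary configuration

Fix $t>\kappa$ and put $h=1/(tk)$. To prove (a), it suffices to show that every subsequence has a further subsequence along which $E(\varepsilon,Z)\ge h^s$.

By Lebesgue differentiation, there is an open arc $O\Subset J$ with $\hat\nu(\bar O)+\ell\int_Oa\,dx<t|O|$. Choose $\ell_1>\ell$ and a closed neighbourhood $U$ of $\bar O$ in $\bar{\mathbb D}$ such that
$$\nu(U)+\int_O(\ell_1a+P^*\nu)\,dx<t|O|.$$
Split $Z$ into the points $Z'$ in $U$ and the remaining points $Z''$. Along a subsequence, the normalized counting measures of $Z''$ converge to some $\nu''\le\nu$. Apply Lemma 2 with
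$$p=(\ell_1a+P^*\nu'')/t,\qquad S=\nu(U)/t.$$
Then $\dim X_h>\#Z'$ for small $h$.

The conditions on $Z''$ will be met by a multiplier. Blaschke factors with zeros very close to $\mathbb T$ have large derivatives, so we modify those. Set
$$B_\alpha(z)=\frac{z-\alpha}{1-\bar\alpha z}\quad\text{if }|\alpha|\le1-h^2,\qquad B_\alpha(z)=\frac{z-\alpha}{z-(1+h^2)\alpha/|\alpha|}\quad\text{otherwise}.$$
In both cases $|B_\alpha|\le1$ on $\mathbb T$, and the $m$-th derivative is $O(h^{-2m})$. Take $\varphi$ from Lemma 1(i), with harmonic conjugate $\tilde\varphi$, and define
$$\Phi_h=e^{-\ell_1k(\varphi+i\tilde\varphi)}\prod_{\alpha\in Z''}B_\alpha.$$
Since $N=O(1/h)$, we have $\|\Phi_h\|_{C^m(\mathbb T)}=O(h^{-3m})$.

The points of $Z''$ stay away from $K$. On $K$, the product of the factors of the second kind is therefore $1+O(h)$ in every $C^m$ norm. Each factor of the first kind is unimodular, and its argument has derivative $2\pi P(\alpha,\cdot)$. So $\Phi_h=q_he^{i\vartheta_h/h}$ on $K$, with $q_h\to1$ and
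$$0\le\vartheta_h'\longrightarrow(\ell_1\partial_y\varphi+P^*\nu'')/t,$$
uniformly together with all derivatives. If $\partial_y\varphi$ is close enough to $a$ on $K$, then (2.3) applies to $\Phi_h$.

It also applies to the multiplier $1$, so $P_+g-g$ is $O(h^\infty)\|g\|$ in every Sobolev norm for $g\in X_h$. Hence $f=\Phi_hP_+g\in\mathcal H^s$ satisfies, for small $h$,
$$\|f\|=(1+o(1))\|g\|,\qquad\|f\|_s\le h^{-s}\|f\|,\qquad\|f\|_I\le e^{-\ell_1k}\|g\|\le\varepsilon\|f\|.$$
All these functions vanish on $Z''$. By the dimension count, a non-zero one vanishes on $Z'$ too. Normalizing it by $\|f\|=h^s$ gives $E(\varepsilon,Z)\ge h^s$.

### 4.2. Upper bound for points in a compact set

In case (b), $\rho$ is continuous, and $\kappa>0$ by (4.2). Put $L'=-\log(\varepsilon k^s)$, so that $L'\to\infty$ and $L'/k\to\ell$. Let $B$ be the Blaschke product of $Z$ and let
$$\Theta=Be^{-L'(\omega+i\tilde\omega)}.$$
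If $f$ is admissible in (3.1), then $f/\Theta\in H^2$ and $\|f/\Theta\|^2\le\|f\|^2+k^{-2s}$.

Fix $0<t<t'<\kappa$ and $Y>0$, and put $r=e^{-Y/k}$. We claim that eventually
$$\max_{|z|=r}|\Theta(z)|\le e^{-t'Y}.\tag{4.4}$$
By compactness, it is enough to consider points with $|z|=r$ converging to some $\zeta\in\mathbb T$. For these, $-\log|B(z)|\to Y\rho(\zeta)$. If $\zeta\in I$, then $L'\omega(z)\to\infty$. If $\zeta\in\bar J$, Fatou's lemma gives $\liminf L'\omega(z)\ge Y\ell a(\zeta)$, where $0\cdot\infty=0$. Since $\ell a+\rho\ge\kappa$ on $\bar J$, the claim follows.

We estimate the Taylor coefficients of index at most $tk$ on the circle $|z|=r$, and the others by $\|f\|_s\le1$. This gives
$$\|f\|^2\le r^{-2tk}\|f(r\,\cdot)\|^2+(tk)^{-2s}\le e^{-2(t'-t)Y}\big(\|f\|^2+k^{-2s}\big)+(tk)^{-2s}.$$
Letting $\varepsilon\to0$, then $Y\to\infty$, then $t\uparrow\kappa$ proves (b).

### 4.3. The optimal distribution

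On $J$ we have $\rho\ge(\kappa-\ell a)_+$ almost everywhere. By (4.2), this forces $\kappa\le1$. If $\kappa=1$, equality of masses gives $\hat\nu=(1-\ell a)_+\mathbf 1_J\,dx$. Then $\hat\nu(I)=0$, so $\nu(\mathbb D)=0$ and $\nu=\hat\nu$. In view of (a), this proves the lower bound in (c) and formula (4.3).

It remains to find configurations in compact sets with $\kappa$ close to $1$. If the mass in (4.2) is zero, then $\ell a_{\min}=1$, and we put all points at the origin.

Otherwise $N\to\infty$. Given $\eta>0$, choose a continuous $\rho_0\ge0$ on $\mathbb T$, with the mass (4.2), such that $\rho_0\ge(1-\ell a)_+-\eta$ on $J$. Distribute the points on a fixed circle $|z|=r_0$ with angular density proportional to $\rho_0$. For $r_0$ close to $1$, the balayage density is within $\eta$ of $\rho_0$. Thus $\kappa\ge1-2\eta$, and (b) completes the proof. ∎

**Remark 2.** Under its hypotheses, Theorem 2 compares the layouts listed in [5]. Clustering all points at the origin gives the error $(1+o(1))(La_{\min}+N)^{-s}$. No rotation-invariant limit distribution does better, so spreading the points evenly gains nothing. If $N/L$ stays bounded below, an asymptotically optimal configuration has all but $o(N)$ of its points near the part of $J$ where $La\le k$.

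## 5. The conductivity equation with noisy pointwise data

We return to general $\Omega$ and $\sigma$, and to real solutions $u$ with trace $f$. The size of the Cauchy data is measured by
$$\mathcal C(u)^2=\|f\|_I^2+\|\sigma\partial_nu\|_{W^{-1,2}(I)}^2.$$
For a list $\Lambda$ of $N$ real linear functionals, and for a list $Z$ of $N$ points of $\Omega$, put
$$\mathcal E(\varepsilon,\Lambda)=\sup\{\|f\|:\ \|f\|_s\le1,\ \mathcal C(u)\le\varepsilon,\ \Lambda u=0\},$$
$$\mathcal E(\varepsilon,\varepsilon',Z)=\sup\Big\{\|f\|:\ \|f\|_s\le1,\ \mathcal C(u)\le\varepsilon,\ \sum_{z\in Z}|u(z)|^2\le N\varepsilon'^2\Big\}.$$
The functionals are thus exact, whereas the sensors have root mean square error $\varepsilon'\ge0$. They read only the value of $u$, even at repeated points.

**Theorem 3.** *Let $\Omega,\sigma,I,J$ be as in Section 2. Let $\varepsilon\to0$, let $N\ge0$ and $\varepsilon'\ge0$ depend on $\varepsilon$, and put $k=k(L,\pi N)$. If $(\varepsilon+\varepsilon')k^s\to0$, then*
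$$\inf_\Lambda\mathcal E(\varepsilon,\Lambda)\ \sim\ \inf_Z\mathcal E(\varepsilon,\varepsilon',Z)\ \sim\ k^{-s}.\tag{5.1}$$
*Lists $Z$ with $\mathcal E(\varepsilon,\varepsilon',Z)\sim k^{-s}$ can be chosen so that*
$$\frac\pi k\sum_{z\in Z}\delta_z-\Big(1-\frac{La}k\Big)_+\mathbf 1_J\,dx\longrightarrow0\quad\text{weakly on }\bar\Omega.\tag{5.2}$$

The first infimum is at most the second. We bound the first from below and the second from above. Arguing along subsequences, we may assume that
$$L/k\to\ell_0\in[0,1/a_{\min}],\qquad\pi N/k\to S_0=\int_J(1-\ell_0a)_+\,dx.$$

### 5.1. Lower bound for arbitrary linear measurements

Fix $t>1$ and put $h=1/(tk)$. We have $\int_J(1-\ell_0a/t)_+dx>S_0/t$. Hence there is $\ell>\ell_0/t=\lim hL$ with
$$\int_J(1-\ell a)_+\,dx>S_0/t=\lim\pi Nh.$$
Apply Lemma 2 with $O=J$, $p=\ell a$ and $S=S_0/t$. Then
$$\dim_{\mathbb R}X_h-N\to\infty.\tag{5.3}$$
We shall turn all but boundedly many of these dimensions into exact solutions with small Cauchy data.

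*The multiplier.* Take $\varphi$ from Lemma 1(i) with $\ell\partial_y\varphi\le\ell a+\eta$ on $K$. Fix a point $p_j$ in each bounded component of $\mathbb C\setminus\bar\Omega$. Choose $c_j\in[0,1)$, depending on $h$, so that the conjugate periods of
$$-\ell\varphi/h+\sum_jc_j\log|z-p_j|$$
lie in $2\pi\mathbb Z$. This function is then $\log|\Phi_h|$ for a zero-free holomorphic $\Phi_h\in C^\infty(\bar\Omega)$, and
$$|\Phi_h|\asymp e^{-\ell\varphi/h},\qquad|\nabla^m\Phi_h|\le C_mh^{-m}|\Phi_h|.$$
On $K$ it has the form required in Lemma 2, with $\vartheta_h'=\ell\partial_y\varphi$ and $|q_h|\asymp1$.

*The first-order equation.* Put $\gamma=\bar\partial\log\sqrt\sigma$. For real $u,v$ and $W=\sqrt\sigma\,u+iv/\sqrt\sigma$, the equation $\bar\partial W=\gamma\bar W$ is equivalent to $\sigma\bar\partial u+i\bar\partial v=0$. It therefore implies $\nabla\cdot(\sigma\nabla u)=0$. For $W=\Phi_hV$, it becomes
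$$\bar\partial V=\gamma_h\bar V,\qquad\gamma_h=\gamma\,\bar\Phi_h/\Phi_h.\tag{5.4}$$
Here $|\gamma_h|=|\gamma|$ and $\nabla^m\gamma_h=O(h^{-m})$.

*Approximate solutions.* Extend each function (2.4) to $\Omega$ as $\chi_0(y)\chi_i(x)e^{i\xi(x+iy)/h}$, where $\chi_0$ is a cutoff equal to $1$ near $0$. By linearity, every $g\in X_h$ gets an extension $G$.

For fixed $y$, Bessel's inequality gives $\|h^m\nabla^mG(\cdot,y)\|\le C_me^{-2\eta y/h}\|g\|$. The same holds if the cutoffs are replaced by their derivatives. Up to a smooth factor, $\bar\partial$ equals $\partial_x+i\partial_y+y\,c(x,y)\partial_x$ with $c$ smooth, and $\partial_x+i\partial_y$ annihilates the exponentials. Put
$$[F]_m=\sum_{j\le m}h^j\|\nabla^jF\|_{L^2(\Omega)}.$$
Integration in $y$ yields
$$[G]_m+[\bar\partial G]_m\le C_mh^{1/2}\|g\|.\tag{5.5}$$

*Correction.* The function $V=G+R$ solves (5.4) if
$$\bar\partial R=\gamma_h\bar R+F,\qquad F=\gamma_h\bar G-\bar\partial G.$$
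Let $T=4\partial\Delta^{-1}$, where $\Delta$ is the Dirichlet Laplacian. Then $\bar\partial T$ is the identity, and $T$ maps $W^{m,2}(\Omega)$ to $W^{m+1,2}(\Omega)$. Since $T$ is compact on $L^2(\Omega)$, we can write $T=T_0+T_1$, independently of $h$, with $T_0$ of finite rank and $\|T_1\|\,\|\gamma\|_\infty\le1/2$.

The equation $R=T_1(\gamma_h\bar R+F)$ has a unique solution. It is real-linear in $g$, and $[R]_0\le Ch^{1/2}\|g\|$. Restrict $g$ to the real subspace $X_h'$ on which $T_0(\gamma_h\bar R+F)=0$. Its codimension is bounded, and on it $R=T(\gamma_h\bar R+F)$. Consequently
$$[R]_m+[\nabla R]_m\le C_m\big([R]_m+[F]_m\big).$$
By (5.5) and induction on $m$, the left side is $O(h^{1/2})\|g\|$ for every $m$. The trace theorem then gives
$$h^m\|\nabla^mR\|_{L^2(\partial\Omega)}\le C_mh^{1/2}\|g\|.\tag{5.6}$$

*Conclusion.* For $g\in X_h'$, the function $u=\sigma^{-1/2}\operatorname{Re}(\Phi_h(G+R))$ is an exact solution. Put
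$$f_+=\mathbf 1_{[\eta,1-\eta]}(hD)(\sigma^{-1/2}\Phi_hg).$$
By (2.3), (5.6) and interpolation, the trace of $u$ is
$$f=\operatorname{Re}f_++r,\qquad\|r\|+h^s\|r\|_s=O(h^{1/2})\|g\|.$$
The function $f_+$ has only positive frequencies, so $\|\operatorname{Re}f_+\|=\|f_+\|/\sqrt2\asymp\|g\|$. Also $|\Phi_h|\le Ce^{-\ell/h}$ on $I$. For small $h$ we obtain
$$\|f\|\asymp\|g\|,\qquad\|f\|_s\le h^{-s}\|f\|,\qquad\mathcal C(u)\le Ch^{-1}e^{-\ell/h}\|f\|\le\varepsilon\|f\|.$$
By (5.3), these solutions form a real space of dimension greater than $N$. Any $\Lambda$ therefore annihilates one with $\|f\|=h^s$. Hence $\inf_\Lambda\mathcal E(\varepsilon,\Lambda)\ge(tk)^{-s}$ eventually, and we let $t\downarrow1$.

### 5.2. Frequencies determined by the Cauchy data

**Lemma 3.** *Let $\ell,b>0$ and $\chi\in C^\infty(\partial\Omega)$, with $b<\ell a$ on $\operatorname{supp}\chi$. If solutions $u=u_h$ satisfy $\|f\|\le1$ and $\mathcal C(u)\le e^{-\ell/h}$, then $\|\Pi_b(\chi f)\|\to0$ as $h\to0$.*

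*Proof.* Lemma 1(ii) provides $0<\ell'<\ell$, $b'>b$ and $\varphi$ such that
$$\ell'\varphi(x,y)\ge b'y\qquad(x\in\operatorname{supp}\chi,\ 0\le y\le y_1).\tag{5.7}$$
Let $\Sigma\Subset I$ be the support of the trace of $\varphi$. Choose $\psi\in C_c^\infty(I)$ equal to $1$ on an open set $U\supset\Sigma$, and let $v$ be the solution with trace $(1-\psi)f$.

The trace of $u-v$ has norm $O(e^{-\ell/h})$. By (P2), $\sigma\partial_nv$ is $O(e^{-\ell/h})$ in $W^{-1,2}(I)$. By (P3), it is bounded in every Sobolev norm near $\Sigma$. Since $v=0$ on $U$, interpolation gives
$$\|\nabla v\|_{L^2(\Sigma)}\le Ce^{-\ell'/h}.\tag{5.8}$$

Choose a smooth $\beta:\partial\Omega\to[0,1]$ that vanishes on $\Sigma$ and equals $1$ outside a compact subset of $U$. Put $\Omega_h=\Omega\setminus\{y\le h\beta(x)\}$. Then $v$ is smooth on $\bar\Omega_h$. On $\partial\Omega_h\setminus\Sigma$ we have $\varphi\le Ch$, and the $L^2$ norm of $\nabla v$ there is $O(1/h)$ by (P1) and (P3). With (5.8), this yields
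$$\int_{\partial\Omega_h}e^{2\ell'\varphi/h}|\nabla v|^2\le Ch^{-2}.\tag{5.9}$$

Next we use the similarity principle. Since $v$ is real and solves the equation, $w=\partial v$ satisfies $|\bar\partial w|\le C|w|$. Let $\tau$ be the Cauchy transform over $\Omega$ of $\bar\partial w/w$, this quotient being set to zero where $w=0$. Then $\tau$ is continuous, $|\tau|\le C$, and $e^{-\tau}w$ is holomorphic. So $|e^{-\tau}w|^2e^{2\ell'\varphi/h}$ is subharmonic and comparable to the integrand in (5.9).

The domains $\Omega_h$ are uniformly smooth. Comparison with the exterior of a tangent disk bounds their Poisson kernels by
$$C\big(1+\operatorname{dist}(z,\partial\Omega_h)\,|z-\zeta|^{-2}\big).$$
The integral of this bound over a curve $y=\text{const}\ge2h$ is bounded uniformly in $\zeta$, $y$ and $h$. Therefore
$$\|e^{\ell'\varphi/h}\nabla v(\cdot,y)\|\le C/h\qquad(2h\le y\le y_1).\tag{5.10}$$

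Since $\varphi>0$ in $\Omega$, the same majorization shows that $\nabla v\to0$ locally uniformly in $\Omega$. By (P3), the functions $v$ are precompact for uniform convergence on compact subsets of $\Omega\cup U$. Every limit is constant and vanishes on $U$. Thus $v\to0$ locally uniformly.

Fix $Y\ge2$ and integrate $\partial_yv$ from $Yh$ to $y_1$. By (5.7) and (5.10),
$$\|\chi v(\cdot,Yh)\|\le o(1)+\frac Ch\int_{Yh}^{y_1}e^{-b'y/h}\,dy\le o(1)+Ce^{-b'Y}.$$
The same bound holds for $u$. Now (2.1) gives
$$\limsup_{h\to0}\|\Pi_b(\chi f)\|\le Ce^{-(b'-b)Y},$$
with $C$ independent of $Y$. Let $Y\to\infty$. ∎

### 5.3. Sampling the remaining band

A real function has two bands of frequencies left to determine, one positive and one negative. We separate them by using pairs of sensors. Placing the sensors at depth $Yh$ suppresses aliasing from higher frequencies.

Let $\Gamma$ be a boundary curve and $0\le b<1$. Put
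$$n_0=\Big\lfloor\frac{b|\Gamma|}{2\pi h}\Big\rfloor,\qquad n_1=\Big\lceil\frac{|\Gamma|}{2\pi h}\Big\rceil,\qquad M=n_1-n_0,$$
$$\mathcal X_h(b)=\{\,j|\Gamma|/M+\tau h:\ 0\le j<M,\ \tau=0,1\,\}.$$
These points are separated by at least $ch$. An arc $K\subset\Gamma$ contains $(1-b)|K|/(\pi h)+O(1)$ of them.

**Lemma 4.** *Let $Y\ge1$, $0<\eta<1$, $g\in L^2(\Gamma)$ and $G=e^{-Y|hD|}g$. For small $h$,*
$$\|\Pi_{1-\eta}g\|\le Ce^{-\eta Y}\|g\|+Ce^Y\Big(\|\Pi_bg\|+\Big(h\sum_{x\in\mathcal X_h(b)}|G(x)|^2\Big)^{1/2}\Big),$$
*where $C$ depends only on $b$ and $|\Gamma|$.*

*Proof.* Write $g=\sum g_ne^{i\xi_nx/h}$ with $\xi_n=2\pi hn/|\Gamma|$. For a residue class $\mathcal R$ modulo $M$ and $\tau=0,1$, set
$$T_\tau(\mathcal R)=\sum_{n\in\mathcal R}g_ne^{-Y|\xi_n|}e^{i\tau\xi_n}.$$
The discrete Parseval identity gives
$$\sum_{\mathcal R,\tau}|T_\tau(\mathcal R)|^2=\frac1M\sum_{x\in\mathcal X_h(b)}|G(x)|^2.\tag{5.11}$$

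Within a class, the $\xi_n$ are spaced by at least $1-b$. The class contains exactly one index $p\in[n_0,n_1)$ and exactly one index $q\in[-n_1,-n_0)$. It contains boundedly many indices in $[-n_0,n_0)$, and for these $\xi_n\in[-b,b)$. All its other indices have $|\xi_n|\ge1$. By the Cauchy–Schwarz inequality, these last indices contribute at most $Ce^{-Y}(\sum_{\mathcal R}|g_n|^2)^{1/2}$ to $T_\tau(\mathcal R)$.

For small $h$ we have $1-b\le\xi_p-\xi_q\le3$. So $e^{i\xi_p}-e^{i\xi_q}$ is bounded away from zero, and we can solve the two equations for the terms of index $p$ and $q$. For $j\in\{p,q\}$ we get
$$e^{-2Y|\xi_j|}|g_j|^2\le C\Big(|T_0(\mathcal R)|^2+|T_1(\mathcal R)|^2+\sum_{\mathcal R\cap[-n_0,n_0)}|g_n|^2+e^{-2Y}\sum_{\mathcal R}|g_n|^2\Big).$$
For those $j$ with $|\xi_j|\le1-\eta$, multiply by $e^{2(1-\eta)Y}$. Then sum over the classes, using (5.11) and $1/M\asymp h$. The remaining coefficients of $\Pi_{1-\eta}g$ are coefficients of $\Pi_bg$. ∎

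### 5.4. Construction of the sensors and end of the proof

Fix $0<t<1$ and a small $\eta>0$, and put $h=1/(tk)$. If $\ell_0>0$, choose $\ell\in(\ell_0,\ell_0/t)$. If $\ell_0=0$, put $\ell=0$.

Cover $\bar J$ by finitely many open arcs $K_i$ and choose $b_i\in[0,1]$. We take $b_i=0$ when $\ell=0$, and we require $b_i<\ell a$ on $\bar K_i$ when $\ell>0$. With short arcs and small overlaps, we can arrange that
$$\Big\|\sum_i(1-b_i)\mathbf 1_{K_i}-(1-\ell a)_+\mathbf 1_J\Big\|_{L^1}<\eta.\tag{5.12}$$
If $S_0=0$, then $\ell a_{\min}>1$, and we take all $b_i=1$.

For each $i$ with $b_i<1$, place sensors at
$$(x,Yh),\qquad x\in\mathcal X_h(b_i)\cap K_i,\tag{5.13}$$
where $Y$ is a constant to be fixed below. If $S_0=0$, this uses no sensors. Otherwise it uses at most $(S_0+\eta)/(\pi h)+O(1)$ of them. For small $\eta$ this is eventually less than $N$, because $\pi Nh\to S_0/t$. Complete the list $Z$ arbitrarily.

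Consider any sequence of solutions that are admissible for $\mathcal E(\varepsilon,\varepsilon',Z)$ and have $\|f\|\ge h^s$. Put $\tilde u=u/\|f\|$, with trace $\tilde f$. The noise hypothesis gives
$$\mathcal C(\tilde u)\le\varepsilon h^{-s}\to0,\qquad h\sum_{z\in Z}|\tilde u(z)|^2\le hN(\varepsilon'h^{-s})^2\to0.\tag{5.14}$$
If $\ell>0$, then $\ell<\lim hL$, so eventually $\mathcal C(\tilde u)\le e^{-\ell/h}$.

Choose $\chi_i\in C_c^\infty(K_i)$ with $\sum\chi_i=1$ on $\bar J$. By (5.14), $(1-\sum\chi_i)\tilde f\to0$. We also have $\Pi_{b_i}(\chi_i\tilde f)\to0$ for every $i$, by Lemma 3 or, when $b_i=0$, trivially.

For $b_i<1$, apply Lemma 4 to $g=\chi_i\tilde f$. By (2.1), $G=\chi_i\tilde u(\cdot,Yh)-r$. The Sobolev inequality on disjoint intervals of length $ch$ gives
$$h\sum_{x\in\mathcal X_h(b_i)}|r(x)|^2\le C\big(\|r\|^2+\|hDr\|^2\big)\to0.$$
Together with (5.14), this shows that the sampling term in Lemma 4 tends to zero. Summing over all $i$,
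$$\limsup\|\Pi_{1-\eta}\tilde f\|\le Ce^{-\eta Y},$$
where $C$ depends neither on $Y$ nor on the sequence of solutions. Fix $Y$ so that the right side is less than $\eta$. Then eventually
$$\|f\|\le\eta\|f\|+\|(1-\Pi_{1-\eta})f\|\le\eta\|f\|+\Big(\frac h{1-\eta}\Big)^s.$$
Hence
$$\limsup k^s\mathcal E(\varepsilon,\varepsilon',Z)\le t^{-s}(1-\eta)^{-s-1}.$$
Letting $\eta\to0$ and $t\uparrow1$ proves (5.1).

By (5.12), the normalized counting measure of the points (5.13) approaches $(1-\ell_0a)_+\mathbf 1_J\,dx$ in the same limit. The mass left for the other points therefore tends to zero. A diagonal choice of the parameters gives (5.2). ∎

**Remark 3.** Weighted least squares attains the error (5.1), so $k^{-s}$ is the asymptotic minimax error. Fix $0<\zeta<1$. Over all solutions, minimize the squared Sobolev norm of the trace, plus $\zeta\varepsilon^{-2}$ times the squared Cauchy misfit, plus $\zeta\varepsilon'^{-2}$ times the mean square sensor misfit. If $\varepsilon'=0$, interpolate the sensor values instead. As in Remark 1, the error is at most
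$$(1+2\zeta)^{1/2}\,\mathcal E(\varepsilon/\sqrt\zeta,\ \varepsilon'/\sqrt\zeta,\ Z).$$
Multiplying the noise levels by a constant changes $k$ by a factor $1+o(1)$. It remains to choose $Z$ for these larger levels and to let $\zeta\to0$ slowly.

## 6. An illustration

Let $\Omega=\mathbb D$ and $J=\{e^{i\theta}:|\theta|<\theta_0\}$, with $0<\theta_0<\pi$. Then
$$a(\theta)=\frac{\sin\theta_0}{\pi(\cos\theta-\cos\theta_0)},\qquad a_{\min}=\frac1\pi\cot\frac{\theta_0}2.$$
Without interior points, the error is asymptotic to $(\pi\tan(\theta_0/2)/L)^s$. This identifies the asymptotically best constant in the estimate of [12].

With $N$ holomorphic values, the optimal points accumulate on the arc $|\theta|\le\theta_1$, where
$$k=La(\theta_1),\qquad\pi N=k\theta_1-\frac L\pi\log\frac{\sin\frac{\theta_0+\theta_1}2}{\sin\frac{\theta_0-\theta_1}2}.$$
For small $N/L$, the gain $k-La_{\min}$ is of order $L^{1/3}N^{2/3}$. Points at the centre gain only $N$.

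For the angle $\theta_0=\pi/3$ used in [5], the error is asymptotic to $(cL)^{-s}$, with the following rounded values.

| $N/L$ | $c$, points at the centre | $c$, optimal points | $\theta_1$ |
|---|---|---|---|
| $0$ | $0.55$ | $0.55$ | $0$ |
| $0.1$ | $0.65$ | $1.12$ | $0.73$ |
| $1$ | $1.55$ | $4.25$ | $0.97$ |

## 7. Conclusions

For smooth planar problems with a Sobolev bound and small noise, the rule (1.2) gives the asymptotic trade-off between the accuracy of the Cauchy data and the number of interior sensors. It also gives an asymptotically optimal layout, whose density can be computed without knowing the conductivity. For holomorphic functions in the disk, exact point values are optimal among all linear measurements at every finite $N$ and $\varepsilon$.

We have proved uniqueness of the optimal distribution only in the holomorphic case. Whether it holds for real-valued sensors remains open here, as do the rate of convergence in (5.1) and the case of rough conductivities. The arguments rely on holomorphic multipliers and do not extend as they stand to dimension three.

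## Appendix

Formula (3.6) is a case of the Melkman–Micchelli duality [18]. We include a short proof.

The inequality "$\le$" follows directly from the definitions. For the converse, note that
$$\{(\|f\|_I^2,\|f\|^2):\ \Lambda f=0,\ \|f\|_s=1\}$$
is convex by the Toeplitz–Hausdorff theorem. The corresponding set with $\|f\|_s\le1$ is the union of the segments joining it to the origin, so it is convex too. Thus $V(t)=E(\sqrt t,\Lambda)^2$ is concave, non-decreasing and non-negative on $[0,\infty)$.

A supporting line at $t=\varepsilon^2$ gives $\alpha,\beta\ge0$ such that $V(t)\le\alpha+\beta t$ for all $t\ge0$, with equality at $\varepsilon^2$. By homogeneity,
$$\|f\|^2\le\alpha\|f\|_s^2+\beta\|f\|_I^2\qquad\text{whenever }\Lambda f=0.$$
For $\alpha'>\alpha$ and $\mu=\beta/\alpha'$, this gives $\lambda(\mu,\Lambda)\ge1/\alpha'$. Therefore
$$\frac{1+\mu\varepsilon^2}{\lambda(\mu,\Lambda)}\le\alpha'+\beta\varepsilon^2.$$
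Letting $\alpha'\downarrow\alpha$ proves (3.6). ∎
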